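\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Blocks}{\mbox{\sc Blocks}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\nl}{\overline{\ell}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}

\title{Circuit Complexity and Branching on\\
Decompositions of Global Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bessiere, Katsirelos, Narodytska and Walsh proved that polynomial size
CNF decompositions of constraints are equivalent to polynomial size
monotone circuits. Their guarantee lapses once a solver assigns an
auxiliary variable. We extend the equivalence to assignments of all
variables for constraints that bound a cost, provided the cost takes
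polynomially many values and has a unique optimum under every
consistent partial assignment. We then show that in general a single
decision can be intractable. We give an explicit constraint with
polynomial size monotone circuits for which \emph{every} polynomial
size decomposition has a literal whose assertion makes consistency
checking NP-hard under non-uniform reductions. Thus no proof system
has short refutations for all the resulting subproblems, unless
$\mathrm{NP}\subseteq\mathrm{coNP/poly}$. For the same constraint we
prove, without assumptions, an exponential lower bound on every
encoding for which unit propagation with bounded lookahead is
refutation complete on all variables.
\end{abstract}

\section{Introduction}

A global constraint can be passed to a SAT solver by writing it in
conjunctive normal form (CNF) with the help of auxiliary variables.
Ideally, unit propagation then detects every inconsistency that a
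dedicated algorithm would. Such decompositions are known for many
constraints, including {\sc Table}, {\sc Regular} and {\sc Sequence}
\cite{Bacchus}. Bessiere, Katsirelos, Narodytska and Walsh \cite{BKNW}
showed that they exist in polynomial size exactly when consistency can
be checked by polynomial size monotone circuits. Gwynne and Kullmann
\cite{GK} refined this equivalence and applied it to parity
constraints. Recent lower bounds for matching \cite{CGRSS,Rao} make
its consequence for {\sc AllDifferent} exponential.

The equivalence covers assignments to the variables of the constraint,
but a solver also branches on auxiliary variables. Encodings on which
unit propagation stays complete after such decisions are known for
decision diagrams \cite{Abio}, decomposable negation normal forms
\cite{KS19} and q-Horn formulas \cite{KS20}. Ku\v{c}era and Savick\'y
\cite{KS19} asked whether every domain consistent encoding can be made
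complete at polynomial cost. Gwynne and Kullmann \cite{GK} studied
completeness for stronger forms of inference. Behind this work lies a
broader question. Does a small monotone circuit yield a decomposition
that remains tractable under branching, for a solver of any kind?

We first strengthen the equivalence of \cite{BKNW} for constraints
that bound a cost with polynomially many values and unique optima.
Here a small monotone circuit gives a small decomposition that is
complete on all its variables (corollary~\ref{cor:cost}). Our main
result, theorem~\ref{thm:main}, concerns the general case. It gives a
constraint with small monotone circuits such that, in every polynomial
size decomposition, one decision produces a constraint that is NP-hard
under non-uniform reductions. Unless
$\mathrm{NP}\subseteq\mathrm{coNP/poly}$, clause learning, cutting
planes and extended resolution all fail to repair this. The same
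argument gives unconditional exponential lower bounds against monotone
circuits, and hence against every fixed level of lookahead. The case
with no lookahead answers the question of \cite{KS19} negatively.

\section{Background}

\paragraph{Constraints.}
We consider constraints over Boolean \emph{input variables}. Larger
domains are represented by the direct encoding, whose exactly-one
conditions become part of the constraint. The current domains are
described by one bit per literal, which is 1 while the literal is
possible. The \emph{checker} of a constraint is the monotone function
of these bits that is 1 iff some solution uses only possible literals.

\paragraph{SAT.}
The \emph{size} of a CNF is its number of variables plus its number of
literal occurrences. A \emph{partial assignment} is a set of literals
with no complementary pair. Unit propagation \emph{refutes} a set of
literals if asserting them leads it to a conflict.

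\paragraph{Boolean Circuits.}
Monotone circuits have binary $\land$- and $\lor$-gates and may use
constants. Exchanging $\land$ with $\lor$ and 0 with 1 gives the
\emph{dual} circuit. The dual of a circuit for a checker reads a set
of asserted literals and outputs 1 iff no solution contains that set.
For a CNF of size $s$, a monotone circuit of size $s^{O(1)}$ decides
whether unit propagation refutes a given set of literals. It has one
layer for each round of propagation \cite{BKNW}.

\paragraph{Sunflowers and Independent Sets.}
A \emph{sunflower} with $M$ petals consists of sets
$\kappa\cup\pi_1,\dots,\kappa\cup\pi_M$, where the core $\kappa$ and
the non-empty petals $\pi_i$ are pairwise disjoint. Any family of more
than $j!(M-1)^j$ sets of size $j\geq1$ contains one \cite{ER}.

We also use the following theorem of H{\aa}stad \cite{Hastad}, as
derandomized by Zuckerman \cite{Zuckerman}. For every $\varepsilon>0$,
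it is NP-hard to distinguish graphs on $\nu$ vertices with
independence number at least $\nu^{1-\varepsilon}$ from those with
independence number at most $\nu^{\varepsilon}$. Our own reduction is
\emph{non-uniform and disjunctive}: a polynomial size circuit maps an
instance to a list of instances, and the original is positive iff some
member of the list is.

A \emph{$p$-random} subset contains each element independently with
probability $p$. Logarithms are binary, and $\tilde O$ hides powers of
$\log n$.

\section{Branches of CNF decompositions}

In this section, we distinguish the guarantees that a CNF can offer
before and after branching.

\begin{definition}[Decomposition]
A CNF $\psi$ \emph{encodes} a constraint if the restrictions of its
models to the input variables are exactly the solutions. An encoding
is a \emph{decomposition} if unit propagation refutes every partial
assignment of input variables that extends to no model. It is
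\emph{complete} if this holds for partial assignments of all its
variables.
\end{definition}

Complete decompositions are also called unit refutation complete
encodings \cite{delVal,KS20}. In these terms, the known equivalence
reads as follows.

\begin{theorem}[\cite{BKNW}; in this form, {\cite[theorem 6.5]{GK}}]
\label{thm:bknw}
A family of constraints has polynomial size decompositions iff its
checkers have polynomial size monotone circuits.
\end{theorem}

An encoding that enforces domain consistency is a decomposition, and
any decomposition can be made to enforce domain consistency at
polynomial cost \cite{BKNW}. Our lower bounds therefore apply to
decompositions of domain consistency propagators too.

\begin{definition}[Branch]
Let $\ell$ be a literal on any variable of $\psi$. The \emph{branch}
$\psi|\ell$ is the constraint on the input variables that is encoded
by $\psi\land\ell$.
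\end{definition}

Every branch of a complete decomposition $\psi$ is checked by a
monotone circuit of size polynomial in that of $\psi$. Asking only for
tractable branches is a much weaker demand, as it involves one
decision and permits any algorithm.

\section{Equivalence to monotone circuits under branching}

We now give a condition under which monotone circuits yield complete
decompositions.

\begin{definition}[Ranking]
A \emph{ranking} of height $H$ of a constraint $C$ maps its solutions
to $\{1,\dots,H\}$ so that every partial assignment that extends to a
solution has a unique extension of least rank. We write $C_t$ for the
constraint whose solutions are those of rank at most $t$.
\end{definition}

\begin{theorem}\label{thm:rank}
Let $C$ have $N$ variables and a ranking of height $H$. If the checker
of each $C_t$ has a monotone circuit of size at most $S$, where
$S\geq1$, then $C$ has a complete decomposition of size $O(N^2HS)$.
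\end{theorem}

The construction lets the circuit for rank $t$ see a literal only
after the lower ranks have been ruled out. It is inspired by the use
of isolation in inductive counting \cite{RA} and by slice functions
\cite{Berkowitz}. We begin with the failed literal construction of
\cite{BKNW}. A \emph{rule} is a definite Horn clause with a non-empty
body.

\begin{lemma}\label{lem:rules}
For each $t$ there is a set $R_t$ of rules, of size $O(NS)$, whose
atoms include $\top$, $\bot$ and the input literals, and which
contains $\bot\Rightarrow\omega$ for every atom $\omega$. For a
partial assignment $\alpha$, the closure $\cl_t(\alpha)$ of
$\alpha\cup\{\top\}$ contains $\bot$ iff $\alpha$ extends to no
solution of $C_t$. It also contains every literal common to all such
solutions.
\end{lemma}

\begin{proof}
Write the gates of the dual circuit as rules, reading 1 as $\top$ and
0 as $\bot$, and let its output imply $\bot$. For each input literal
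$\ell$, add a copy in which $\nl$ is always asserted and whose output
implies $\ell$. Add the rules $\bot\Rightarrow\omega$. This derives
all the required atoms. Conversely, let $x\supseteq\alpha$ be a
solution of $C_t$. The literals of $x$, the atom $\top$ and the gates
with value 1 on $x$ form a closed set that omits $\bot$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:rank}]
We may assume that $C$ has a solution. For $1\leq t\leq H$ and each
input literal $\ell$, create a \emph{copy} $(t,\ell)$ with a variable
$[t,\ell,\omega]$ for every atom $\omega$ of $R_t$. Its \emph{key} is
the literal $K_{t,\ell}=\lnot[t,\nl,\bot]$. Let $[0,\ell,\bot]$ stand
for $\ell$. The CNF consists of the rules $R_t$ on each copy, the unit
clauses $\lnot[H,\ell,\bot]$, and, for $t\geq1$,
\begin{align}
&[t,\ell,\bot]\Rightarrow\ell, \label{c1}\\
&[t,\ell,\omega]\Rightarrow K_{t,\ell}, \label{c2}\\
&K_{t,\ell}\Rightarrow[t,\ell,\top],\qquad
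 K_{t,\ell}\land[t-1,\ell',\bot]\Rightarrow[t,\ell,\ell'], \label{c3}\\
&K_{t,\ell}\land[t,\nl,\omega]\Rightarrow[t,\ell,\omega]
 \qquad(\omega\neq\bot). \label{c4}
\end{align}

Let $\sigma$ be a partial assignment of all variables that is closed
under unit propagation without conflict, and let $\alpha$ be its input
part. We extend $\sigma$ to a model. Let $p$ be the least rank of a
solution extending $\alpha$, or $H+1$ if there is none.

If $t\leq\min(p,H)$ and $K_{t,\ell}\in\sigma$, then $\sigma$ makes all
of $\cl_t(\alpha)$ true in the copy $(t,\ell)$. This follows by
induction on $t$. For $\ell'\in\alpha$, all the keys $K_{t',\ell'}$
are in $\sigma$ by \eqref{c1}. So $[t-1,\ell',\bot]\in\sigma$, either
because $t=1$ or because $\bot\in\cl_{t-1}(\alpha)$, and \eqref{c3}
applies. If $p=H+1$, then $\alpha$ is non-empty and a unit clause
$\lnot[H,\ell,\bot]$ is violated. Hence $p\leq H$. Give the input
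variables the values of the unique solution $x\supseteq\alpha$ of rank
$p$.

For each $t$ and each $\ell\in x$, we put the pair of copies
$(t,\ell),(t,\nl)$ into one of two states. If the pair is
\emph{fired}, the first copy is all true and the second is all false.
If it is \emph{idle}, both copies have the same set $X$ of true atoms.
Here $X$ must be closed under $R_t$, omit $\bot$, and contain $\top$
and
\[
J_t=\{\ell' : [t-1,\ell',\bot]\text{ is true}\}\subseteq x .
\]
Both states satisfy the rules and \eqref{c1}--\eqref{c4}.

We fire the pair if $t<p$ or $[t,\ell,\bot]\in\sigma$. In both cases
$\lnot[t,\ell,\bot]\notin\sigma$. Indeed, this literal is the key of
$(t,\nl)$, so for $t<p$ it would force $[t,\nl,\bot]$ and then $\nl$.
The rules $\bot\Rightarrow\omega$ now show that $\sigma$ makes nothing
false in the first copy. By \eqref{c2}, it makes nothing true in the
second. So the fired state agrees with $\sigma$.

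Every other pair will be idle. For such a pair $t\geq p$, and $\sigma$
makes $\bot$ true in neither copy. In a copy whose key is in $\sigma$,
all of $J_t$ is already true. For $t=p$ this holds because uniqueness
gives $x\subseteq\cl_p(\alpha)$. For $t>p$ it holds by \eqref{c3},
since $\ell'\in J_t$ then means $[t-1,\ell',\bot]\in\sigma$. There are
two cases.
\begin{itemize}
\item Neither key is in $\sigma$. A true variable forces the key of
its own copy, and a false variable forces the key of the other. So
$\sigma$ assigns nothing in the pair, and we take $X=\cl_t(J_t)$. This
omits $\bot$ because $x$ is a solution of $C_t$.
\item The key of a copy $(t,m)$ is in $\sigma$, where
$m\in\{\ell,\nl\}$. Let $X$ be the atoms that $\sigma$ makes true in
this copy. By \eqref{c4}, any atom true in the other copy is in $X$.
If an atom of $X$ were false in the other copy, then \eqref{c4} for
that copy would force $[t,m,\bot]$, which is excluded.
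\end{itemize}
No pair with $t=H$ is fired, so the unit clauses hold as well. We have
extended $\sigma$ to a model.

Taking $\sigma$ to be a model shows that models restrict to solutions.
Conversely, a solution of rank $p$ extends to a model by firing the
pairs with $t<p$ and taking $X=\cl_t(J_t)$ for the rest. Finally,
there are $2NH$ copies, each with clauses of total size $O(NS)$.
\end{proof}

\begin{corollary}\label{cor:cost}
Let $\Phi$ be a ranking of $C$ of polynomial height $H$. Consider the
constraint $C(x)\land\Phi(x)\leq B$, where $B$ is a variable with
domain $\{1,\dots,H\}$. It has polynomial size complete decompositions
iff its checker has polynomial size monotone circuits.
\end{corollary}

\begin{proof}
One direction is theorem~\ref{thm:bknw}. For the other, order the
solutions lexicographically by $(\Phi(x),B)$. This is a ranking of
height $H^2$. A solution of rank at most $(t,b)$ exists iff there is a
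pair $(t',b')\leq(t,b)$ with $t'\leq b'$ such that $B=b'$ is possible
and $C_{t'}$ has a solution. The given circuit tests the last
condition when we fix $B=t'$. So theorem~\ref{thm:rank} applies.
\end{proof}

\section{Decompositions with intractable branches}

We now turn to our main result. Let $q=\lceil n^{1/10}\rceil$. Take
$n$ \emph{blocks}, each with $n$ \emph{rows}, each with $q$ Boolean
variables called \emph{bits}. A \emph{point} is an assignment to all
the bits. A row is \emph{empty} if its bits are all 0, and a block is
\emph{full} if it has no empty row.

\begin{definition}[The constraint $\Blocks_n$]
The input variables are the bits, together with a variable $y_{mm'}$
for each pair $\{m,m'\}$ of literals on distinct bits. An assignment
is a solution if exactly one block is full, or if at least two blocks
are full and $y_{mm'}=m\land m'$ for all pairs.
\end{definition}

\begin{theorem}\label{thm:main}
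$\Blocks_n$ has $O(n^5)$ variables, and its checker has polynomial
size monotone circuits. However:
\begin{enumerate}
\item[(a)] For any polynomial size decompositions $\psi_n$ of
$\Blocks_n$, there are literals $\ell_n$ such that evaluating the
checkers of the branches $\psi_n|\ell_n$ is NP-hard under non-uniform
disjunctive reductions.
\item[(b)] For large $n$, every decomposition of $\Blocks_n$ of size
at most $2^{n^{1/25}}$ has a branch whose checker has no monotone
circuit of size at most $2^{n^{1/25}}$.
\end{enumerate}
\end{theorem}

We first give the circuit. We then find in every small decomposition a
structure that we call a gap, and derive both lower bounds from it.

\begin{lemma}\label{lem:circuit}
The checker of $\Blocks_n$ has polynomial size monotone circuits.
\end{lemma}

\begin{proof}
Check first that no domain is empty. Let $f^+$ and $f^-$ be the
numbers of full blocks when all undecided bits are set to 1 and to 0,
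respectively. Changing one bit changes this number by at most one. So
there is a solution if $f^-\leq1\leq f^+$, and none if $f^+=0$.

If $f^-\geq2$, there is a solution iff a 2-CNF on the bits is
satisfiable. It has a unit clause for each decided bit, the clause
$\lnot m\lor\lnot m'$ when $y_{mm'}=1$ is impossible, and the unit
clauses $m$ and $m'$ when $y_{mm'}=0$ is impossible.

The checker is therefore 1 iff $f^+\geq1$ and either $f^-\leq1$ or the
2-CNF is satisfiable. The first test says that some block can have a 1
in every row. The second says that at least $n-1$ blocks have a row
that can be empty. Both have small monotone circuits. For the third,
detect a contradictory cycle in the implication graph by transitive
closure, and take the dual circuit.
\end{proof}

\begin{example}
The Tseitin encoding of this circuit has a variable saying that block
1 is full. Assert it, and fill block 2 with ones. Each row of block 1
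must now contain a 1, and we can forbid any pair of ones by setting a
variable $y_{mm'}$ to 0. This expresses graph colouring.
Theorem~\ref{thm:main} says that no other choice of auxiliary
variables avoids a hard branch.
\end{example}

\subsection{Gaps}

Fix a decomposition $\psi$ of $\Blocks_n$ of size at most $s$. Let $b$
be a point and $V$ a family of disjoint non-empty sets of bits. A
subfamily $V'\subseteq V$ \emph{supports} a model if the model agrees
with $b$ on every set in $V\setminus V'$.

\begin{definition}[Gap]
A \emph{$(\lambda,k,\delta)$-gap} consists of such $b$ and $V$, a
literal $\ell$, and a partial assignment $\alpha$ of bits that fixes
two blocks entirely and makes them full, such that:
\begin{itemize}
\item with probability at least $\delta$, a $\lambda$-random subfamily
of $V$ supports a model of $\psi\land\ell\land\alpha$;
\item no subfamily with fewer than $k$ members supports such a model.
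\end{itemize}
\end{definition}

\begin{lemma}\label{lem:gap}
Let $w,M,d,I,k$ be positive integers and let $0<\lambda,\delta\leq1$.
Put
\[
T=4s^2(n^2+1)^{2w},\quad r=w+Idk,\quad
J=\lceil\log T+r\log(n^22^q+1)\rceil+I+3 .
\]
Then $\psi$ has a $(\lambda,k,\delta)$-gap, provided that
\begin{align}
&4wM\leq n, && 4s^2(2wM/n)^w<1, \label{p1}\\
&d^I\geq T, && \delta\leq1/(2Tsn^2), \label{p2}\\
&n(1-\lambda)^q\leq1/2, && M\lambda^{2w(I+1)}\geq8(kJ+r). \label{p3}
\end{align}
\end{lemma}

We assume these inequalities for the rest of this subsection. They
imply $dk\leq r\leq M/8$ and $r+2wM\leq n-2$. The proof extracts from
$\psi$ a chain of at most $T$ sets of points. It then shows that, if
there is no gap, we can descend the chain for $T$ steps.

The chain combines sunflower plucking \cite{Razborov} with the view of
the fusion method \cite{Wigderson}. For a set $g$ of literals and a
set $\kappa$ of rows, let $A(g,\kappa)$ consist of the points that
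\begin{itemize}
\item have at least two full blocks and have all rows of $\kappa$
empty, and
\item extend to a model of $\psi$ that falsifies some literal of $g$.
\end{itemize}
Order the literals in each clause. Let $\calG$ contain the singleton
sets of literals, together with the sets obtained from a clause by
deleting at most one literal, negating the rest, and taking an initial
segment. Then $|\calG|\leq4s^2$, and each member has at most $s$
literals.

Put $Z_t=\emptyset$ for $t\leq0$. At step $t\geq1$, look for a pair
$(g_t,\kappa_t)$ not chosen before, with $g_t\in\calG$ and
$|\kappa_t|\leq2w$, that has the following property. There is a
sunflower with core $\kappa_t$ and $M$ petals, each of at most $2w$
rows, such that
\begin{equation}\label{petal}
A(g_t,\kappa_t\cup\pi)\subseteq Z_{t-1}\quad\text{for every petal }\pi.
\end{equation}
Fix one such sunflower and put $Z_t=Z_{t-1}\cup A(g_t,\kappa_t)$. Stop
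when no pair qualifies, and call the last set $Z$. There are at most
$T$ steps.

\begin{lemma}\label{lem:cover}
There is a set $\kappa$ of at most $w$ rows such that $Z$ contains
every point with at least two full blocks in which these rows are
empty.
\end{lemma}

\begin{proof}
Say that $\kappa$ \emph{settles} $g$ if $|\kappa|\leq2w$ and
$A(g,\kappa)\subseteq Z$. The minimal sets that settle $g\in\calG$
contain no sunflower with $M$ petals. Otherwise its core would have
been chosen with $g$, and would settle $g$ too. So at most $(2wM)^j$
of them have size $j\geq1$.

Form a set $\beta$ by choosing one row uniformly from each block. It
contains a given set of $j$ rows with probability at most $n^{-j}$. By
\eqref{p1},
\[
4s^2\sum_{j>w}(2wM/n)^j<1 .
\]
We can thus fix $\beta$ so that, for every $g\in\calG$, each minimal
settling set inside $\beta$ has at most $w$ rows. Call $g$
\emph{settled} if some subset of $\beta$ of size at most $w$ settles
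it. We have
\[
A(g\cup g',\kappa\cup\kappa')\subseteq A(g,\kappa)\cup A(g',\kappa').
\]
Hence, if $g$ and $g'$ are settled and $g\cup g'\in\calG$, then
$g\cup g'$ is settled: pass to a minimal settling subset of
$\kappa\cup\kappa'$. The empty set of literals is settled as well.

Now set all bits in the rows of $\beta$ to 0. No block can be full, so
unit propagation reaches a conflict. We claim that $\{\ell\}$ is
settled for each literal $\ell$ made true on the way. An initial
literal is settled by its own row. Suppose a clause forces $\ell$, and
let $g$ consist of the negations of its other literals. By induction
along its initial segments, $g$ is settled. A model that falsifies
$\ell$ falsifies a literal of $g$, so $\{\ell\}$ is settled.

In the same way, the set $g$ of negated literals of the falsified
clause is settled by some $\kappa$. Every model falsifies a literal of
this $g$, and every point with at least two full blocks extends to a
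model. So $\kappa$ is as required.
\end{proof}

The \emph{distance} between points is the number of rows in which they
differ. A \emph{simple} assignment to a set of rows has exactly one 1
in each row. Let $x$ be a simple point and $W$ a set of rows. We say
that $(x,W)$ has property $P(\rho,\Delta,h)$ if the following holds
for every step $t$:
\begin{quote}
For each $z\in Z_t$ within distance $\rho$ of $x$, some
$z'\in Z_{t-\Delta}$ differs from $z$ in at most $h$ rows, all of them
in $W$.
\end{quote}
Applying the property $d$ times shows that
\begin{equation}\label{repeat}
P(\rho,\Delta,k)\quad\text{implies}\quad P(\rho-dk,\,d\Delta,\,dk).
\end{equation}
The next lemma provides a single step of descent. The one after it
reduces the number of changed rows.

\begin{lemma}\label{lem:step}
Suppose $\psi$ has no $(\lambda,k,\delta)$-gap. Let $x$ be a uniform
simple point and $W$ an independent $\lambda^{I+1}$-random set of
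rows. Then $P(r,1,2wM)$ fails with probability at most $2^{-I-2}$.
\end{lemma}

\begin{proof}
The petals of a given step lie inside $W$ independently, each with
probability at least $\lambda^{2w(I+1)}$. By \eqref{p3} and the
Chernoff bound, fewer than $kJ+r$ of them do so with probability at
most $2^{-J}$. As $T2^{-J}\leq2^{-I-3}$, we may fix $W$ and assume
that it contains this many petals of every step.

A \emph{patch} names at most $r$ rows and gives them new contents.
There are at most $(n^22^q+1)^r$ patches. Fix a patch and a step $t$,
and let $z$ be the patched point $x$. Independently of $x$, choose
$kJ$ petals of step $t$ that lie in $W$ and avoid the patch. Divide
them into $J$ groups of $k$. Let $\Pi_i$ be the rows of group $i$, and
$\Pi$ the rows of all groups. Consider the event
\begin{equation}\label{bad}
z\in A(g_t,\kappa_t),\ \text{but no point of $Z_{t-1}$ agrees with $z$
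outside $\Pi$.}
\end{equation}
We show that it has probability at most $2^{-J}$.

Fix $x$ outside $\Pi$, and let $\alpha$ be the restriction of $z$ to
those rows. Since $r+2wM\leq n-2$, two blocks avoid both $\Pi$ and the
patch, and $\alpha$ makes them full. Let $Y$ be the set of simple
assignments to $\Pi$ for which \eqref{bad} holds. It suffices to show
that the projection of $Y$ to each $\Pi_i$ has density less than
$1/2$.

Suppose this fails for $\Pi_i$. Then for some $\ell\in g_t$, at least
a fraction $1/(2s)$ of the simple assignments to $\Pi_i$ extend to
models of $\psi\land\nl\land\alpha$. Let $V$ consist of the single
bits of $\Pi_i$, and let $b$ be the zero point. By \eqref{p3}, a
$\lambda$-random $V'\subseteq V$ meets every row of $\Pi_i$ with
probability at least $1/2$. Given this, choosing a uniform member of
$V'$ in each row produces a uniform simple assignment. So $V'$
supports a model with probability at least $1/(4s)\geq\delta$.

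As there is no gap, some model of $\psi\land\nl\land\alpha$ has fewer
than $k$ ones in $\Pi_i$. In one of the $k$ petals, say $\pi$, all its
rows are therefore empty. The rows of $\kappa_t$ are empty too, as
they lie outside $\Pi$ and $Y\neq\emptyset$. The point of this model
lies in $A(g_t,\kappa_t\cup\pi)\subseteq Z_{t-1}$ by \eqref{petal},
and it agrees with $z$ outside $\Pi$. This contradicts \eqref{bad}.

By the choice of $J$, the probability that \eqref{bad} holds for some
patch and some step is at most $2^{-I-3}$. When it holds for none, we
obtain $P(r,1,2wM)$ by considering, for each $z$, the step at which it
entered the chain.
\end{proof}

\begin{lemma}\label{lem:shrink}
Suppose $\psi$ has no $(\lambda,k,\delta)$-gap. Fix a simple point $x$
and a set $W$ of rows, and let $\rho+h\leq n-2$. Let $D$ be a
$\lambda$-random set of rows. If $(x,W\cap D)$ has $P(\rho,\Delta,h)$
with probability at least $1/2$, then $(x,W)$ has $P(\rho,\Delta,k)$.
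\end{lemma}

\begin{proof}
Fix $z\in Z_t$ within distance $\rho$ of $x$. With probability at
least $1/2$, some $z'\in Z_{t-\Delta}$ differs from $z$ in at most $h$
rows, all in $W\cap D$. For such a $z'$, record
\begin{itemize}
\item a step $j\leq t-\Delta$ with $z'\in A(g_j,\kappa_j)$;
\item a literal $\ell\in g_j$ that is false in a model extending $z'$;
\item two blocks on which $x$, $z$ and $z'$ all agree.
\end{itemize}
There are at most $Tsn^2$ records, so by \eqref{p2} one of them occurs
with probability at least $\delta$. Let $\alpha$ empty the rows of
$\kappa_j$, and agree with $z$ on the two blocks and outside $W$. Each
$z'$ with this record satisfies $\alpha$.

Take $b=z$ and let $V$ be the family of all rows. Then $D$ supports a
model of $\psi\land\nl\land\alpha$ with probability at least $\delta$.
As there is no gap, some such model differs from $z$ in fewer than $k$
rows. These rows lie in $W$, and the point of the model is in
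$A(g_j,\kappa_j)\subseteq Z_{t-\Delta}$.
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:gap}]
Suppose there is no gap. Independently choose a uniform simple point
$x$ and $\lambda$-random sets of rows $D_0,\dots,D_I$. For
$-1\leq i\leq I$, put $W_i=D_{i+1}\cap\dots\cap D_I$, so that $W_I$ is
the set of all rows. Let $E_{-1}$ be the event that $(x,W_{-1})$ has
$P(r,1,2wM)$. For $i\geq0$, let $E_i$ be the event that $(x,W_i)$ has
$P(r-idk,d^i,k)$.

If $E_i$ fails for given $x$ and $W_i$, then $E_{i-1}$ fails with
probability more than $1/2$ over $D_i$. This follows from
lemma~\ref{lem:shrink}, together with \eqref{repeat} when $i\geq1$.
Thus $\Pr[\lnot E_i]\leq2\Pr[\lnot E_{i-1}]$, and
lemma~\ref{lem:step} gives $\Pr[\lnot E_I]\leq1/2$.

So some $x$ has $P(w,d^I,k)$. Since $d^I\geq T$, every set
$Z_{t-d^I}$ is empty. Hence no point of $Z$ is within distance $w$ of
$x$. But emptying in $x$ the rows given by lemma~\ref{lem:cover}
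produces such a point.
\end{proof}

\subsection{NP-hardness}

A gap lets us express questions about independent sets. Given a gap
$(b,V,\ell,\alpha)$ and a graph $G$ on the vertex set $V$, extend
$\alpha$ to a partial assignment $\alpha_G$ as follows. Set $y_{mm'}$
to 0 whenever $m$ and $m'$ are false in $b$ and their bits belong to
adjacent members of $V$. Because $\alpha$ makes two blocks full, every
model of $\psi\land\alpha$ has $y_{mm'}=m\land m'$. Therefore
\begin{equation}\label{graph}
\begin{gathered}
\psi\land\ell\land\alpha_G\text{ is satisfiable iff}\\
\text{an independent set of $G$ supports a model of }
\psi\land\ell\land\alpha .
\end{gathered}
\end{equation}

\begin{proof}[Proof of theorem~\ref{thm:main}(a)]
Let $\psi_n$ have size at most $s=n^c$, for a positive integer $c$.
Take the constants $w=5c$, $I=230c$ and $\gamma=1/(20w(I+1))$, and put
\[
M=\lceil n^{1/2}\rceil,\quad d=\lceil n^{1/10}\rceil,\quad
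k=\lceil n^{1/20}\rceil,\quad\lambda=n^{-\gamma},\quad
\delta=n^{-26c}.
\]
Then $T=O(n^{22c})$, $r=O(n^{0.15})$ and $kJ=O(n^{0.3})$, while
$M\lambda^{2w(I+1)}\geq n^{0.4}$ and $\lambda q\geq n^{0.09}$. So
\eqref{p1}--\eqref{p3} hold for large $n$. Fix a gap of $\psi_n$, and
let $\ell_n$ be its literal.

Put $c'=26c+6$ and $\varepsilon=\gamma/(2c')$. We reduce from the
independent set problem of H{\aa}stad and Zuckerman for this
$\varepsilon$. Given a graph $G_0$ with a large number $\nu$ of
vertices, let $n=\lfloor\nu^{1/c'}\rfloor$. Then
$\nu^\varepsilon\leq n^\gamma<k$. Map each member of $V$ independently
to a uniform vertex of $G_0$. Let $G$ join two members if their images
are equal or adjacent.

If $G_0$ has independence number at most $\nu^\varepsilon$, then so
has $G$. By \eqref{graph}, $\psi_n\land\ell_n\land\alpha_G$ is then
unsatisfiable.

Suppose instead that $G_0$ has an independent set of size at least
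$\nu^{1-\varepsilon}$. Its preimage is a $p$-random subfamily with
$p\geq\lambda$, so it supports a model with probability at least
$\delta$. It is independent in $G$ if the map is injective, and this
fails with probability at most $(n^2q)^2/\nu\leq\delta/2$. So the
formula is satisfiable with probability at least $\delta/2$.

With $\lceil2\nu^2/\delta\rceil$ independent maps, the chance of
obtaining no satisfiable formula is below $2^{-\nu^2}$. One list of
maps therefore works for all graphs on $\nu$ vertices. We build this
list and the gap into the circuit.
\end{proof}

\begin{corollary}\label{cor:proof}
Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$. Fix any
polynomial size decompositions $\psi_n$ of $\Blocks_n$ and any sound
refutation system whose proofs are checkable in polynomial time. Then
the unsatisfiable formulas $\psi_n\land\ell_n\land\alpha$, where
$\alpha$ assigns only input variables, do not all have polynomial size
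refutations.
\end{corollary}

\begin{proof}
Otherwise we could certify unsatisfiability by refuting every member
of the list produced by the reduction. This would give
$\mathrm{coNP}\subseteq\mathrm{NP/poly}$.
\end{proof}

\subsection{Exponential lower bounds}

For part (b) we need $\lambda$ close to 1. The independent set problem
is then easy for general algorithms, but it remains hard for monotone
circuits. Related bounds are known for approximate matching \cite{Rao}
and for large cliques \cite{Andrades}. We prove the version that we
need by the approximation method \cite{Razborov,AB}, with Rossman's
closure \cite{Rossman} and a spread argument as in \cite{ALWZ}. The
idea of passing from edges to their endpoints is from \cite{CGRSS}.
For a set $D$ of vertices, let $G_D$ consist of all edges that meet
$D$.

\begin{lemma}\label{lem:mono}
There is a constant $c_0$ with the following property. Let $a\geq1$
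and $\nu\geq2$ be integers, let $0<\eta,\varepsilon\leq1$, and let
\[
k\geq c_0\,a^4\bigl(a\log\nu+\log(1/\varepsilon)\bigr)^2
\eta^{-2}\log\nu .
\]
Suppose a monotone circuit with at most $2^a$ gates accepts every
graph on $\nu$ vertices that has no independent set of size $k$. Then,
for an $\eta$-random $D$, it rejects $G_D$ with probability at most
$\varepsilon$.
\end{lemma}

\begin{proof}
Put $h=\lceil a+4a\log\nu+\log(1/\varepsilon)\rceil$, $R=16ah/\eta$,
$B=16a^2$ and $L=R^2B$. We view a graph $F$ as a set of edges, and
write $V(F)$ for their endpoints. Call $F$ \emph{small} if
$|F|\leq2a$. There are at most $\nu^{4a}$ small graphs. A family
$\calF$ of small graphs \emph{accepts} a graph that contains one of
its members. It is \emph{closed} if it includes every small $E$ with
$\Pr[\calF\text{ rejects }E\cup G_D]\leq2^{-h}$.

We first show that a closed family has at most $L^j$ minimal members
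with $j$ edges. Suppose that the set $\calM$ of these members is
larger. Let $\calM(K,E)$ consist of those $F\in\calM$ with
$K\subseteq V(F)$ whose edges inside $K$ are exactly $E$. Choose
$(K,E)$ to maximize
\[
|\calM(K,E)|\,R^{|K|}B^{|E|}.
\]
The maximum exceeds $L^j$, whereas $R^{|K|}B^{|E|}\leq L^j$. So
$\calM(K,E)$ has at least two members, and $E$ is a proper subset of
each.

Choose $F\in\calM(K,E)$ uniformly and put $U=V(F)\setminus K$. For any
non-empty set $\tau$ of vertices,
\[
\Pr[\tau\subseteq U]\leq R^{-|\tau|}(1+1/B)^{8a^2}\leq2R^{-|\tau|}.
\]
To see this, sum over the possible graphs induced on $K\cup\tau$ and
use maximality. If the probability is positive, then
$|K\cup\tau|\leq4a$, so there are at most $8a^2$ possible new edges.

Let $p=\eta/h$, let $D'$ be a $p$-random set of vertices, and put
$X=\mathbb{E}_F[p^{-|U|}\mathbf{1}(U\subseteq D')]$. Then
$\mathbb{E}X=1$. With $U'$ an independent copy of $U$,
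\[
\mathbb{E}X^2=\mathbb{E}\,p^{-|U\cap U'|}
\leq\mathbb{E}_U\sum_{\tau\subseteq U}p^{-|\tau|}\Pr[\tau\subseteq U']
\leq1+2\Bigl(\bigl(1+\tfrac1{16a}\bigr)^{4a}-1\Bigr)<2 .
\]
So $D'$ contains some set $U$ with probability at least $1/2$. We may
couple $D$ to contain $h$ independent copies of $D'$. Hence $D$
contains some $U$ except with probability at most $2^{-h}$, and in
that case the corresponding $F$ lies in $E\cup G_D$. By closure $E$ is
in the family, which contradicts minimality.

We now approximate the circuit. An input edge $e$ gets the family
$\{\{e\}\}$, and the constants 0 and 1 get $\emptyset$ and
$\{\emptyset\}$. At an $\lor$-gate take the union of the two families,
and at an $\land$-gate take the pairwise unions of their members. Then
add, one at a time, graphs that violate closure. Finally, delete the
members with more than $a$ edges.

Each addition changes the verdict on $G_D$ with probability at most
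$2^{-h}$, and deletions never cause acceptance. So the probability
that the output family accepts $G_D$ while the circuit rejects it is
at most $2^a\nu^{4a}2^{-h}\leq\varepsilon$. It remains to show that
the output family contains the empty graph.

Let $G$ contain each edge independently with probability $1/(4L)$. If
$c_0$ is large enough, then $k-1\geq8L(\ln\nu+2)$. So $G$ has an
independent set of size $k$ with probability at most
$\nu^k\exp(-k(k-1)/(8L))\leq1/6$. A deletion changes the verdict on
$G$ only if $G$ contains a minimal member, with more than $a$ edges,
of a closed family. Over all gates, this has probability at most
$2^a\sum_{j>a}4^{-j}\leq1/6$. The output family thus accepts $G$ with
probability at least $2/3$. Without the empty graph, it would do so
with probability at most $\sum_{j\geq1}4^{-j}=1/3$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:main}(b)]
Put $a=\lceil n^{1/25}\rceil$, $s=2^a$, $w=2a+3$ and $d=2$. With $T$
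as in lemma~\ref{lem:gap}, put
\[
I=\lceil\log T\rceil,\quad\eta=\frac1{4w(I+1)},\quad
\lambda=1-\eta,\quad\delta=\frac1{2Tsn^2}.
\]
Then $I$ and $\log(1/\delta)$ are $\tilde O(a)$, and
$\lambda^{2w(I+1)}\geq1/2$. Let $k\geq2$ be the least integer allowed
by lemma~\ref{lem:mono} for $\nu=n^2q$ and $\varepsilon=\delta/2$, and
let $M=16(kJ+r)$. We obtain
\[
k=\tilde O(a^{10}),\quad r=\tilde O(a^{11}),\quad
J=\tilde O(a^{11}q),\quad wM=\tilde O(a^{22}q)=\tilde O(n^{0.98}).
\]
So \eqref{p1}--\eqref{p3} hold for large $n$, and there is a gap
$(b,V,\ell,\alpha)$. Note that $k\leq|V|\leq n^2q$.

Suppose the checker of $\psi|\ell$ has a monotone circuit with at most
$2^a$ gates. Take its dual and feed it $\alpha_G$. Each input is then
a constant or an edge of $G$. By \eqref{graph}, this circuit accepts
every graph on $V$ with no independent set of size $k$. It rejects
$G_D$ whenever $V\setminus D$ supports a model. For an $\eta$-random
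$D$ this has probability at least $\delta$, which contradicts
lemma~\ref{lem:mono}.
\end{proof}

Part (b) also applies to encodings that rely on stronger inference.
The \emph{$j$-literal test} looks for a set of at most $j$ literals
that unit propagation refutes, adds the clause that excludes it, and
repeats. It succeeds when it adds the empty clause. For $j=0$ this is
unit propagation, and for $j=1$ it is the failed literal test.

\begin{corollary}\label{cor:look}
Let $\varphi$ be any CNF encoding of $\Blocks_n$. Suppose the
$j$-literal test succeeds under every partial assignment of its
variables that extends to no model. Then $\varphi$ has size
$2^{\Omega(n^{1/25}/(j+1))}$.
\end{corollary}

\begin{proof}
Let $\varphi$ have size $S$. For each clause $e$ of at most $j+1$
literals on its variables, add a variable $t_e$ and clauses for
$t_e\Leftrightarrow e$. For each clause $c$ of at most $j$ literals,
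we simulate propagation from $\lnot c$ by adding
\begin{itemize}
\item the unit clauses $t_{c\lor\nl}$ for $\ell\in c$;
\item the implications
$\bigwedge_{m\in e\setminus\{\ell\}}t_{c\lor\overline m}
\Rightarrow t_{c\lor\ell}$ for $\ell\in e\in\varphi$;
\item the same implications for every clause $e$ of at most $j$
literals, with the extra premise $t_e$;
\item the implications
$t_{c\lor\ell}\land t_{c\lor\nl}\Rightarrow t_c$.
\end{itemize}
All of these follow from $\varphi$ and the definitions. The resulting
encoding $\psi$ has size $S^{O(j+1)}$. Unit propagation on $\psi$
derives $t_c$ for every clause $c$ that the test adds, so it refutes
every inconsistent assignment to the variables of $\varphi$. In
particular, $\psi$ is a decomposition.

Each branch of $\psi$ is a union of at most $j+1$ constraints, each
obtained by asserting literals of $\varphi$. Its checker therefore has
a monotone circuit of size $S^{O(j+1)}$. By
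theorem~\ref{thm:main}(b), $S^{O(j+1)}>2^{n^{1/25}}$.
\end{proof}

\section{Conclusions and Future Work}

We have examined how far the correspondence between decompositions and
monotone circuits survives branching. For constraints that bound a
ranking of polynomial height, it extends to assignments of all
variables. For $\Blocks_n$, every polynomial size decomposition has a
branch that is NP-hard under non-uniform reductions, and a branch that
needs exponential monotone circuits.

Several questions remain. Rankings give only a sufficient condition,
and we do not have a circuit characterization of complete
decompositions. We have not optimized the exponent $1/25$.
Corollary~\ref{cor:proof} rests on a complexity assumption, which it
would be valuable to remove for resolution. Finally, $\Blocks_n$ was
designed for the proof, and we do not know whether a global constraint
in common use behaves in the same way.

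\end{document}
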